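\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,cite}
\usepackage{algorithmic,algorithm}
\usepackage[margin=1in]{geometry}

\newcommand{\LHS}{\mathsf{LHS}}
\newcommand{\Oh}{{\mathcal O}}
\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Convergence of first-order methods via dilations\\ of the objective function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper shows that the $\Oh(1/k^2)$ convergence rate of the accelerated gradient method needs no estimate beyond the textbook one for the subgradient and gradient methods. Dilating the graph of a smooth convex function about one of its points gives a smoother convex function that lies below it. After a change of variables, the accelerated method is the plain gradient method applied to such dilations, and its last objective value equals a weighted average of their values. The $\Oh(1/\sqrt{k})$, $\Oh(1/k)$, and $\Oh(1/k^2)$ rates, as well as Pe\~na's convex conjugate bound, thus follow from a single expansion of a square.
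\end{abstract}

\section{Introduction}
\label{sec.intro}

Three basic results in convex optimization state that $k$ iterations of the subgradient, gradient, and accelerated gradient methods reduce the optimality gap to $\Oh(1/\sqrt{k})$, $\Oh(1/k)$, and $\Oh(1/k^2)$ respectively, under appropriate Lipschitz conditions. The first two are proved by expanding the squared distance from an iterate to a comparison point and adding up. The third, due to Nesterov~\cite{Nest83}, normally takes a further argument.

Pe\~na~\cite{Pena17} derived all three rates from a bound on the convex conjugate of the objective function, whose inductive proof has a separate case for each method. Gutman and Pe\~na~\cite{GutmP19,GutmP23} extended that approach to proximal methods. The shortest proofs of the accelerated rate known to the author are those in the style of~\cite{BeckT09,Tsen08}; see also~\cite{BansG19} and~\cite[Theorem 5.10]{Chew26}. They show that a suitably weighted sum of an optimality gap and a squared distance never increases. Other proofs couple a gradient step with a mirror step~\cite{AlleO17}, approximate the proximal point method~\cite{AhnS22}, or use optimistic online learning~\cite{Cutk19,WangA18}.

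This paper replaces the further argument with a change of variables. The usual estimate for the subgradient method remains true if each step is taken on a convex function that lies below the objective. (See Lemma~\ref{the.lemma}.) Dilating the graph of the objective by a factor $1/\theta \ge 1$ about one of its points gives such a function, and on it a gradient step may be $1/\theta$ times longer. The accelerated method takes exactly these longer steps.

The closest earlier work is that of Doikov and Nesterov~\cite{DoikN20}. Up to a positive factor and an additive constant, the dilations used here are their {\em contracted} objective functions. They too bound these functions by convexity and observe their improved smoothness, and they solve a proximal subproblem for each one. The auxiliary points $v_i$ below are the standard ones~\cite{Nest04,Tsen08}. The weights $s_i$ appear in~\cite{GutmP23}, where the difference between the objective and its dilation is part of an error term. Lemma~\ref{the.lemma} is the classical subgradient computation, which Zinkevich~\cite{Zink03} applied to varying functions. The contribution of this paper is the reduction: once the contracted functions are normalized to lie below the objective, the bound for Nesterov's method becomes an instance of the unaccelerated bound.

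\medskip

The proofs use only the following two standard facts~\cite{Nest04}. Let $\ip{\cdot}{\cdot}$ be an inner product on $\R^n$ with norm $\|\cdot\|$, and let $h:\R^n\to\R$ be convex. First, if $h$ is $G$-Lipschitz and $g\in\partial h(v)$, then $\|g\|^2\le h(v+g)-h(v)\le G\|g\|$, and so
\begin{equation}\label{eq.G}
\|g\|\le G.
\end{equation}
Second, if $s>0$ and $\nabla h$ is $\frac1s$-Lipschitz, then integration along a segment gives
\begin{equation}\label{eq.upper}
h(u)\le h(v)+\ip{\nabla h(v)}{u-v}+\frac{1}{2s}\|u-v\|^2
\end{equation}
for all $u,v\in\R^n$. The choice $u=v-s\nabla h(v)$ yields
\begin{equation}\label{eq.descent}
h(v-s\nabla h(v))\le h(v)-\frac{s}{2}\|\nabla h(v)\|^2.
\end{equation}

\section{First-order methods and their convergence rates}
\label{sec.main}

Fix a convex function $f:\R^n\to\R$. Write $\bar f$ for its infimum and $\bar X$ for its possibly empty set of minimizers. Algorithm~\ref{algo.subgrad} and Algorithm~\ref{algo.accel} are the methods for minimizing $f$ considered in~\cite{Pena17}.

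\begin{algorithm}[ht]
\caption{Subgradient/gradient method}\label{algo.subgrad}
\begin{algorithmic}[1]
\STATE start from $x_0\in\R^n$
\FOR{$k=0,1,2,\dots$}
\STATE $x_{k+1}:=x_k-t_kg_k$, where $t_k>0$ and $g_k\in\partial f(x_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Accelerated gradient method}\label{algo.accel}
\begin{algorithmic}[1]
\STATE start from $x_0=y_0\in\R^n$ and $\theta_0=1$
\FOR{$k=0,1,2,\dots$}
\STATE $x_{k+1}:=y_k-t_k\nabla f(y_k)$, where $t_k>0$
\STATE solve $\theta_{k+1}^2=\theta_k^2(1-\theta_{k+1})$ for $\theta_{k+1}\in(0,1)$
\STATE $y_{k+1}:=x_{k+1}+\frac{\theta_{k+1}(1-\theta_k)}{\theta_k}(x_{k+1}-x_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next three statements are Theorems 1--3 of~\cite{Pena17}, with the same hypotheses and constants.

\begin{theorem}\label{thm.subgrad}
Let $f$ be $G$-Lipschitz and run Algorithm~\ref{algo.subgrad}. For every $k\ge0$ and $x\in\R^n$,
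\begin{equation}\label{eq.subgrad}
\frac{\sum_{i=0}^k t_if(x_i)-\frac{G^2}{2}\sum_{i=0}^k t_i^2}{\sum_{i=0}^k t_i}
\le f(x)+\frac{\|x_0-x\|^2}{2\sum_{i=0}^k t_i}.
\end{equation}
When $\bar X\neq\emptyset$, it follows that
$\displaystyle\min_{0\le i\le k}f(x_i)-\bar f\le\tfrac{\dist(x_0,\bar X)^2+G^2\sum_{i=0}^k t_i^2}{2\sum_{i=0}^k t_i}$.
The last expression equals $\frac{\dist(x_0,\bar X)^2+G^2}{2\sqrt{k+1}}$ if $t_0=\dots=t_k=\frac{1}{\sqrt{k+1}}$.
\end{theorem}

\begin{theorem}\label{thm.grad}
Let $f$ have an $L$-Lipschitz gradient and run Algorithm~\ref{algo.subgrad} with all step sizes equal to $\frac1L$. For every $k\ge1$ and $x\in\R^n$,
\begin{equation}\label{eq.grad}
\frac{f(x_1)+\dots+f(x_k)}{k}\le f(x)+\frac{L\|x_0-x\|^2}{2k}.
\end{equation}
When $\bar X\neq\emptyset$, it follows that $f(x_k)-\bar f\le\frac{L\dist(x_0,\bar X)^2}{2k}$.
\end{theorem}

\begin{theorem}\label{thm.accel}
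Let $f$ have an $L$-Lipschitz gradient and run Algorithm~\ref{algo.accel} with all step sizes equal to $\frac1L$. For every $k\ge1$ and $x\in\R^n$,
\begin{equation}\label{eq.accel}
f(x_k)\le f(x)+\frac{L\theta_{k-1}^2\|x_0-x\|^2}{2}.
\end{equation}
When $\bar X\neq\emptyset$, it follows that $f(x_k)-\bar f\le\frac{2L\dist(x_0,\bar X)^2}{(k+1)^2}$.
\end{theorem}

All three are instances of the following lemma, which is proved in Section~\ref{sec.proof}.

\begin{lemma}\label{the.lemma}
For $i=0,1,\dots$ let $f_i:\R^n\to\R$ be convex with $f_i\le f$, and let $v_{i+1}=v_i-s_ig_i$, where $v_0=x_0$, $s_i>0$, and $g_i\in\partial f_i(v_i)$. Put $S_k:=\sum_{i<k}s_i$. For every $k\ge1$ and $x\in\R^n$,
\begin{equation}\label{eq.lemma}
\frac1{S_k}\sum_{i<k}s_i\left[f_i(v_i)-\frac{s_i}{2}\|g_i\|^2\right]
\le f(x)+\frac{\|x_0-x\|^2-\|v_k-x\|^2}{2S_k}.
\end{equation}
If each $f_i$ has a $\frac1{s_i}$-Lipschitz gradient, then the bracket may be replaced with $f_i(v_{i+1})$.
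\end{lemma}

The term $-\|v_k-x\|^2$ will be discarded until Section~\ref{sec.conjugate}.

\medskip

\noindent
{\bf Proof of Theorem~\ref{thm.subgrad} and Theorem~\ref{thm.grad}.}
Take $f_i=f$, $v_i=x_i$, and $s_i=t_i$ in Lemma~\ref{the.lemma}. Its first part, for $k+1$ steps, gives~\eqref{eq.subgrad} by~\eqref{eq.G}. Its second part gives~\eqref{eq.grad}. For the remaining claims let $x$ be the point of $\bar X$ nearest to $x_0$, and bound the average of the values $f(x_i)$ from below by the least of them. In Theorem~\ref{thm.grad} the least is $f(x_k)$, by~\eqref{eq.descent}.
\qed

\medskip

\noindent
{\bf Proof of Theorem~\ref{thm.accel}.}
Let $T_i(v):=(1-\theta_i)x_i+\theta_iv$ and define $f_i$ by
\begin{equation}\label{eq.dilation}
f(T_i(v))=(1-\theta_i)f(x_i)+\theta_if_i(v).
\end{equation}
Then $f_i$ is convex, and $f_i\le f$ by the definition of convexity. Its gradient $\nabla f_i(v)=\nabla f(T_i(v))$ is $L\theta_i$-Lipschitz, so take $s_i:=\frac{1}{L\theta_i}$.

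Next, change variables. Put $v_0:=x_0$ and
\[
v_{i+1}:=T_i^{-1}(x_{i+1})=x_{i+1}+\frac{1-\theta_i}{\theta_i}(x_{i+1}-x_i).
\]
Steps 1 and 5 of Algorithm~\ref{algo.accel} say that $y_i=T_i(v_i)$ for all $i$. Hence $x_{i+1}-y_i=\theta_i(v_{i+1}-v_i)$, and step 3 says that
\[
v_{i+1}=v_i-s_i\nabla f_i(v_i).
\]
Step 4 says that $s_{i+1}=\frac{1}{L\theta_{i+1}^2}-\frac{1}{L\theta_i^2}$. Since $s_0=\frac{1}{L\theta_0^2}$, this means $S_{i+1}=\frac1{L\theta_i^2}=\frac{s_i}{\theta_i}$. Therefore~\eqref{eq.dilation} at $v=v_{i+1}$, multiplied by $S_{i+1}$, reads $S_{i+1}f(x_{i+1})=S_if(x_i)+s_if_i(v_{i+1})$. As $S_0=0$,
\begin{equation}\label{eq.average}
f(x_k)=\frac{1}{S_k}\sum_{i<k}s_if_i(v_{i+1}).
\end{equation}
Thus~\eqref{eq.accel} is the second part of Lemma~\ref{the.lemma}.

For the last claim, step 4 gives $\big(\frac1{\theta_{i+1}}-\frac12\big)^2=\frac1{\theta_i^2}+\frac14$. So $\frac1{\theta_{i+1}}\ge\frac1{\theta_i}+\frac12$, and hence $\theta_{k-1}\le\frac2{k+1}$.
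\qed

\medskip

The graph of $f_i$ is the graph of $f$ dilated by the factor $1/\theta_i$ about the point $(x_i,f(x_i))$. This accounts for each feature of Algorithm~\ref{algo.accel}. The momentum step leaves $v_{i+1}$ where it is, and only passes from its image $x_{i+1}$ under $T_i$ to its image $y_{i+1}$ under $T_{i+1}$. The equation for $\theta_i$ makes $\theta_i$ the share of the newest step size in the total $S_{i+1}$. The rate is $1/S_k$, as for the gradient method, and it improves because the step sizes $s_i$ now grow linearly.

The proofs in~\cite{BansG19,BeckT09,Chew26,Tsen08} amount to showing that
\[
S_k(f(x_k)-f(x))+\tfrac12\|v_k-x\|^2
\]
does not increase. This is an estimate specific to the accelerated method. It compares $x_{k+1}$ with $x_k$ and $x$ in the right proportions, and then uses the momentum rule to make the quadratic terms telescope. The same monotonicity can be recovered by unrolling the proof above, but there the potential function has to be neither found nor checked. The reduction to Lemma~\ref{the.lemma} involves no comparison point, inner product, or squared norm. Once the properties of $f_i$ are read off from~\eqref{eq.dilation}, it consists of identities that restate the steps of the algorithm.

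\section{Proof of Lemma~\ref{the.lemma}}
\label{sec.proof}

Since $g_i\in\partial f_i(v_i)$ and $f_i\le f$, we have $\ip{g_i}{v_i-x}\ge f_i(v_i)-f(x)$. Hence
\[
\frac{\|v_i-x\|^2-\|v_{i+1}-x\|^2}{2}
= s_i\ip{g_i}{v_i-x}-\frac{s_i^2}{2}\|g_i\|^2
\ge s_i\left[f_i(v_i)-\frac{s_i}{2}\|g_i\|^2\right]-s_if(x).
\]
Sum over $i<k$ and divide by $S_k$ to get~\eqref{eq.lemma}. The second part is~\eqref{eq.descent} applied to $f_i$.
\qed

\section{Extensions}

The proofs of the three theorems are complete. This section shows that the same argument gives the main lemma of~\cite{Pena17} and carries over to proximal gradient steps.

\subsection{The convex conjugate bound}
\label{sec.conjugate}

Let $f^*(z):=\sup_{x}\{\ip{z}{x}-f(x)\}$, and let $\LHS_k$ be the left-hand side of~\eqref{eq.subgrad}, \eqref{eq.grad}, or~\eqref{eq.accel}. Let $m=k+1$ in the first case and $m=k$ in the other two, and put
\[
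\mu_k:=\frac1{S_m},\qquad z_k:=\mu_k(x_0-v_m)=\frac1{S_m}\sum_{i<m}s_ig_i.
\]
Thus $\mu_k$ is $1/\sum_{i=0}^kt_i$, $L/k$, or $L\theta_{k-1}^2$ respectively. If the last term of~\eqref{eq.lemma} is kept, the proofs in Section~\ref{sec.main} give
\[
\LHS_k\le f(x)+\frac{\mu_k}{2}\left(\|x_0-x\|^2-\|v_m-x\|^2\right)
=f(x)+\ip{z_k}{x_0-x}-\frac{\|z_k\|^2}{2\mu_k}.
\]
Taking the infimum over $x$ yields
\[
\LHS_k\le-f^*(z_k)+\ip{z_k}{x_0}-\frac{\|z_k\|^2}{2\mu_k}
=-f^*(z_k)+\min_{u\in\R^n}\left\{\ip{z_k}{u}+\frac{\mu_k}2\|u-x_0\|^2\right\},
\]
where the minimum is attained at $u=v_m$. This is~\cite[Lemma 1]{Pena17} in all three cases, with the same vectors $z_k$ as are constructed there. See~\cite{GrimW26} for general results that link the points $v_m$ to dual bounds.

\subsection{Proximal gradient steps}

Now let $f=\phi+\psi$, where $\phi:\R^n\to\R$ is convex with an $L$-Lipschitz gradient and $\psi:\R^n\to\R\cup\{\infty\}$ is proper, closed, and convex. Following~\cite{BeckT09}, change step 3 of Algorithm~\ref{algo.accel} to
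\[
x_{i+1}:=\argmin_{u\in\R^n}\left\{\ip{\nabla\phi(y_i)}{u}+\psi(u)+\frac L2\|u-y_i\|^2\right\}.
\]
Keep $T_i,v_i,s_i$ as in the proof of Theorem~\ref{thm.accel}. Define $\phi_i\le\phi$ and $\psi_i\le\psi$ as in~\eqref{eq.dilation}, with $\psi_0=\psi$. Then~\eqref{eq.average} still holds for $f_i=\phi_i+\psi_i$. Let $\ell_i\le\phi$ be the affine function tangent to $\phi_i$ at $v_i$, whose slope is $\nabla\phi(y_i)$. The substitution $u=T_i(v)$ shows that $v_{i+1}$ minimizes
\[
q_i(v):=\ell_i(v)+\psi_i(v)+\frac{\|v-v_i\|^2}{2s_i}.
\]
In other words, $v_{i+1}$ comes from a plain proximal gradient step on $f_i$. Since $q_i\ge f_i$ by~\eqref{eq.upper} and $q_i$ is $\frac1{s_i}$-strongly convex,
\[
f_i(v_{i+1})\le q_i(v_{i+1})\le q_i(x)-\frac{\|x-v_{i+1}\|^2}{2s_i}
\le\ell_i(x)+\psi(x)+\frac{\|x-v_i\|^2-\|x-v_{i+1}\|^2}{2s_i}.
\]
Average over $i<k$ with weights $s_i/S_k$. The average of the $\ell_i$ lies below $\phi$ and has slope $z_k:=\frac1{S_k}\sum_{i<k}s_i\nabla\phi(y_i)$, so its value at $x$ is at most $\ip{z_k}{x}-\phi^*(z_k)$. Hence~\eqref{eq.average} gives
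\[
f(x_k)\le-\phi^*(z_k)+\min_{x\in\R^n}\left\{\psi(x)+\ip{z_k}{x}+\frac{L\theta_{k-1}^2}{2}\|x-x_0\|^2\right\}.
\]
This is the accelerated case of the bound conjectured in~\cite[Section 4.1]{Pena17}, and it implies~\eqref{eq.accel} for $f=\phi+\psi$. Bounds of this type were obtained by other arguments in~\cite{GutmP19,GutmP23}.

\begin{thebibliography}{99}

\bibitem{AhnS22}
K.~Ahn and S.~Sra.
Understanding Nesterov's acceleration via proximal point method.
In {\em Symposium on Simplicity in Algorithms}, 2022. arXiv:2005.08304.

\bibitem{AlleO17}
Z.~Allen-Zhu and L.~Orecchia.
Linear coupling: An ultimate unification of gradient and mirror descent.
In {\em Innovations in Theoretical Computer Science}, 2017. arXiv:1407.1537.

\bibitem{BansG19}
N.~Bansal and A.~Gupta.
Potential-function proofs for gradient methods.
{\em Theory of Computing}, 15(4):1--32, 2019.

\bibitem{BeckT09}
A.~Beck and M.~Teboulle.
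A fast iterative shrinkage-thresholding algorithm for linear inverse problems.
{\em SIAM Journal on Imaging Sciences}, 2(1):183--202, 2009.

\bibitem{Chew26}
S.~Chewi.
Lectures on optimization.
arXiv:2605.07006, 2026.

\bibitem{Cutk19}
A.~Cutkosky.
Anytime online-to-batch conversions, optimism, and acceleration.
arXiv:1903.00974, 2019.

\bibitem{DoikN20}
N.~Doikov and Y.~Nesterov.
Contracting proximal methods for smooth convex optimization.
{\em SIAM Journal on Optimization}, 30(4), 2020. arXiv:1912.07972.

\bibitem{GrimW26}
B.~Grimmer and A.~L.~Wang.
Implicit primal-dual guarantees in unconstrained first-order minimization.
arXiv:2607.20875, 2026.

\bibitem{GutmP19}
D.~H.~Gutman and J.~F.~Pe\~na.
Convergence rates of proximal gradient methods via the convex conjugate.
{\em SIAM Journal on Optimization}, 29(1), 2019. arXiv:1801.02509.

\bibitem{GutmP23}
D.~H.~Gutman and J.~F.~Pe\~na.
Perturbed Fenchel duality and first-order methods.
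{\em Mathematical Programming}, 198, 2023. arXiv:1812.10198.

\bibitem{Nest83}
Y.~Nesterov.
A method of solving a convex programming problem with convergence rate $\Oh(1/k^2)$.
{\em Doklady AN SSSR}, 269:543--547, 1983.

\bibitem{Nest04}
Y.~Nesterov.
{\em Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\bibitem{Pena17}
J.~Pe\~na.
Convergence of first-order methods via the convex conjugate.
{\em Operations Research Letters}, 45:561--564, 2017. arXiv:1707.09084.

\bibitem{Tsen08}
P.~Tseng.
On accelerated proximal gradient methods for convex-concave optimization.
Technical report, University of Washington, 2008.

\bibitem{WangA18}
J.-K.~Wang and J.~Abernethy.
Acceleration through optimistic no-regret dynamics.
In {\em Advances in Neural Information Processing Systems}, 2018. arXiv:1807.10455.

\bibitem{Zink03}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
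In {\em International Conference on Machine Learning}, 2003.

\end{thebibliography}

\end{document}
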